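# False detection of bad points by the contaminated normal model: a threshold at dimension $n^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The automatic rule for detecting bad points with a fitted contaminated normal distribution is studied for data that contain no bad points. One cluster, with unrestricted mean and covariance matrix, is fitted to $n$ normal observations of dimension $p=n^{a+o(1)}$, where $\log^8n\le p\le n/\log^8n$. The fit is by global maximum likelihood, with a fixed upper bound on the inflation parameter. The probability that some observation is declared bad is shown to vanish for $a\le 3/4$, to have a limit strictly between zero and one for $3/4<a<1$, and to vanish again for $a=1$. In the middle range, the joint limit law of the number of false detections and the likelihood ratio against the normal model is expressed through a Poisson process. This likelihood ratio diverges exactly when $a\le3/4$. In the same setting, false detections are removed asymptotically by a preliminary BIC comparison, or by a correctly specified spherical covariance structure.

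*Keywords:* Contaminated normal distribution, false positives, high-dimensional asymptotics, likelihood ratio, outlier detection.

## 1. Introduction

The contaminated normal distribution (Tukey, 1960) describes a cluster by a normal distribution for its good points and an inflated copy of that distribution for its bad points. Punzo and McNicholas (2016) build a family of clustering models on it. They estimate both the proportion of bad points and the inflation by maximum likelihood, and label each observation by its larger posterior probability. The rule therefore needs no significance level. In their bivariate simulations it rarely mislabels a good point. They also recommend it for higher dimensions, where the data cannot be inspected, a direction pursued by Punzo et al. (2020).

A rule without a significance level still has an error rate. This paper asks how often the rule finds a bad point when there is none, and how the answer depends on the dimension. Two bodies of work on mixtures fitted to homogeneous data are relevant.

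**Divergence of the likelihood ratio.** Hartigan (1985) found that the likelihood ratio for a normal location mixture diverges under homogeneity. Bickel and Chernoff (1993) and Liu and Shao (2004) determined how, and Liu et al. (2003) treated gamma scale mixtures. Azaïs et al. (2009) allow structural parameters of fixed dimension, and Zhang and Volgushev (2025) identify models in which the ratio remains tight.

**Fits driven by extreme observations.** For sparse normal mixtures, Gaussian limits give way to limits governed by the largest observations when the mixing weight falls below $n^{-3/4}$ (Ingster, 1997; see also Donoho and Jin, 2004). The closest work to the present one is by Battey et al. (2024). They fix both component densities and use stable laws to find the null probability that the estimated weight is positive.

To my knowledge, none of these results covers the labels produced by the fit, or an estimated covariance matrix of growing dimension. The two turn out to be linked.

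The variance of the sample Mahalanobis distances falls short of its nominal value by a fraction of about $p/n$ (cf. Wilks, 1963; Mardia, 1970). When $p$ is well below $n^{3/4}$, the likelihood is maximized by a contamination so diffuse that no observation is declared bad. Hartigan's divergence thus protects the rule. Above $n^{3/4}$, the shortfall in variance eliminates all these diffuse fits. The remaining fits are driven by the few largest distances, and they can declare good points bad. As the exponent of $p$ approaches one, these fits are eliminated too.

The precise result, for one cluster and $\log^8n\le p\le n/\log^8n$, is stated in Section 2. The Mahalanobis distances are studied in Section 3. In Section 4, the maximization over roughly $p^2/2$ parameters is reduced to a problem with two. That problem is solved in the limit in Section 5. Model selection and parsimony are considered in Section 6, and the paper closes with a discussion in Section 7.

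## 2. Methodology

### 2.1. The model and the detection rule

Let $\phi(\cdot;\mu,\Sigma)$ be the $p$-variate normal density and fix $\eta^*>1$. Punzo and McNicholas (2016) use $\eta^*=1000$. Their unconstrained model with one cluster is

$$f(x)=\alpha\phi(x;\mu,\Sigma)+(1-\alpha)\phi(x;\mu,\eta\Sigma),\qquad \tfrac12\le\alpha\le1,\quad 1\le\eta\le\eta^*,$$

where the parameter ranges have been closed. Because $f(x)\le(\eta^*)^{p/2}\phi(x;\mu,\eta^*\Sigma)$, the likelihood attains its maximum whenever the sample covariance matrix is nonsingular. Hats denote any measurable choice of global maximizer.

The posterior probability that $x_i$ is bad, and the number of points declared bad, are

$$q_i=(1-\hat\alpha)\phi(x_i;\hat\mu,\hat\eta\hat\Sigma)/\hat f(x_i),\qquad B_n=\#\{i:q_i>1/2\}.$$

Let $D_n\ge0$ be the maximized log-likelihood minus that of the normal model. The fit is called *proper* if $\hat\alpha<1$ and $\hat\eta>1$. Otherwise $B_n=D_n=0$.

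Throughout, $x_1,\dots,x_n$ are independent draws from one nonsingular normal distribution, and

$$\log^8n\le p\le n/\log^8n,\qquad \log p/\log n\to a\in[0,1].\tag{1}$$

### 2.2. A limiting likelihood

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put $\Psi(x)=x-\log(1+x)$. For $\lambda\ge0$ and $1/2<\theta<1$, define

$$\zeta(\theta)=\lim_{R\to\infty}\Big\{\sum_{\Gamma_k\le R}\Gamma_k^{-\theta}-\frac{R^{1-\theta}}{1-\theta}\Big\},\qquad \Lambda(\lambda,\theta)=\lambda\zeta(\theta)-\sum_{k\ge1}\Psi(\lambda\Gamma_k^{-\theta}).$$

For a single $\theta$, $\zeta(\theta)$ is a stable variable of the kind appearing in Battey et al. (2024). Set

$$\theta_a=1-\sqrt{1-a}.$$

This lies in $(1/2,1)$ exactly when $3/4<a<1$. For such $a$, let $(\lambda^*,\theta^*)$ maximize $\Lambda$ over $[0,\infty)\times[\theta_a,1)$, and put

$$D(a)=\Lambda(\lambda^*,\theta^*),\qquad B(a)=\#\{k:\lambda^*\Gamma_k^{-\theta^*}>1\}.$$

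Proposition 6 shows that these variables are well defined.

### 2.3. The main result

**Theorem.** *In the setting of Section 2.1, including (1), the following hold.*

*(a) If $a\le3/4$, then $\Pr(B_n=0)\to1$ and $D_n\to\infty$ in probability.*

*(b) If $3/4<a<1$, then $(B_n,D_n)$ converges in distribution to $(B(a),D(a))$. Moreover, $\Pr\{B(a)=0\}>0$, and $\Pr\{B(a)\ge k\}>0$ for every $k$.*

*(c) If $a=1$, then $\Pr(B_n=0,\ D_n=0)\to1$.*

*In every case, $D_n\mathbf 1\{B_n>0\}=O_P(1)$. The limit $\pi(a)$ of $\Pr(B_n>0)$ is continuous on $[0,1]$, does not depend on $\eta^*$, and is positive exactly on $(3/4,1)$.*

## 3. Mahalanobis distances

### 3.1. Notation

By affine equivariance, we may take $x_i\sim N_p(0,I)$. A statement holds *typically* if, for every $\kappa>0$, its constants can be chosen so that it holds with probability at least $1-\kappa$ for all large $n$. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the model parameters.

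Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define $b>0$ by $n\varphi(b)=b$. Then $b^2\sim2\log n$, and

$$n\varphi(b+x/b)/b=e^{-x-x^2/(2b^2)}.\tag{2}$$

Put $m=p/2$, $N=(n-1)/2$ and $\gamma=m/N$. With $S$ the sample covariance matrix (divisor $n$), let

$$Y_i=\tfrac12(x_i-\bar x)'S^{-1}(x_i-\bar x),\qquad Z_i=\frac{Y_i-m}{\sqrt m},\qquad U_i=e^{-b(Z_i-b)}.$$

Note that $\sum Z_i=0$. For $u<\sqrt m$, define

$$K(u)=-m\log(1-u/\sqrt m)-u\sqrt m,\qquad L_u(z)=e^{uz-K(u)}.$$

Then $L_u(Z_i)=\phi\big(x_i;\bar x,S/(1-u/\sqrt m)\big)/\phi(x_i;\bar x,S)$. By (1), $K(u)=u^2/2+o(1)$ uniformly for $|u|\le5b$.

### 3.2. Distribution of the distances

The $Z_i$ are dependent. Proposition 1 shows that they behave like independent normal variables in the respects needed here, apart from the bias in part (iii).

**Proposition 1.**

*(i) The density of $Z_1$ is $(1+o(1))\varphi(z)$, uniformly for $|z|\le4b$.*

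*(ii) For every square-integrable $h$, $\operatorname{Var}\sum_ih(Z_i)\le3n\,Eh(Z_1)^2$.*

*(iii) $M(u)=EL_u(Z_1)$ satisfies $1-M(u)=(1+o(1))\gamma u^2/2$, uniformly for $|u|\le5b$.*

*(iv) The ordered values $U_{(1)}<U_{(2)}<\cdots$ converge to $\Gamma_1,\Gamma_2,\dots$ in finite-dimensional distribution, and $\max_i|Z_i|\le b+O_P(1/b)$.*

*Proof.* Let $X$ be the centred data matrix, and let $\Pi$ be the projection on its column space. This is a uniformly distributed $p$-dimensional subspace of $\mathbf 1^\perp\subset\mathbb R^n$. Let $e_i$ be the $i$th coordinate vector, centred and normalized, so that $e_i'e_j=-1/(n-1)$ for $i\ne j$. Then $Y_i=N|\Pi e_i|^2$, and $Y_i/N\sim\mathrm{Beta}(m,N-m)$.

(i) With $y=m+\sqrt mz$, the logarithmic derivative of the density of $Z_1$ is

$$\sqrt m\Big(\frac{m-1}{y}-\frac{N-m-1}{N-y}\Big)=-z+O\big(b^2/\sqrt m+\gamma b\big).$$

The error integrates to $o(1)$ over $|z|\le4b$. Because $EZ_1^2\le1$, this interval has probability tending to one, which fixes the normalizing constant.

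(ii) We can write $h(Z_i)=h_0(O'e_i)$, where $O$ is a uniform orthogonal transformation of $\mathbf 1^\perp$ and $h_0$ is a fixed even function on its unit sphere. Expand $h_0$ in spherical harmonics. The Funk–Hecke formula (Müller, 1966) gives

$$\operatorname{Cov}\{h(Z_i),h(Z_j)\}=\sum_{k\ge1}c_kP_{2k}(e_i'e_j),\qquad c_k\ge0,\quad\sum_kc_k=\operatorname{Var}h(Z_1).$$

Here $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. By Laplace's integral, $P_k(x)=E(x+\mathrm i\sqrt{1-x^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-2}$. Hence $|P_{2k}(x)|\le x^2+1/(n-2)$ for $k\ge1$. The correlations are therefore at most $2/(n-1)$, and (ii) follows.

(iii) Integration by parts gives $E[(Y-m)h(Y)]=E[Y(1-Y/N)h'(Y)]$ for $Y=Y_1$. Put $\tau=u/\sqrt m$, and let $E_u$ denote expectation after tilting by $e^{\tau Y}$. The choices $h=e^{\tau Y}$ and $h=Ye^{\tau Y}$ give

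$$(1-\tau)E_uY-m=-\frac\tau NE_uY^2,\qquad |E_uY^2-mE_uY|\le E_uY+|\tau|E_uY^2.$$

Because $0\le Y\le N$, the first relation implies $|E_uY-m|\le|\tau|E_uY$. The second then gives $E_uY^2=(1+o(1))m^2$. Therefore

$$(\log M)'(u)=\frac{E_uY-m/(1-\tau)}{\sqrt m}=-\frac{uE_uY^2}{mN(1-\tau)}=-(1+o(1))\gamma u.$$

Integrate, using $\gamma b^2\to0$.

(iv) Put $y_i=X'e_i=\sqrt{n/(n-1)}\,(x_i-\bar x)$. The matrix $X'X-y_iy_i'$ is Wishart with $n-2$ degrees of freedom and is independent of $y_i$. Hence $|\Pi e_i|^2=|y_i|^2/(|y_i|^2+\chi_i)$, where $\chi_i\sim\chi^2_{n-1-p}$ is independent of $y_i$. The denominator is $\chi^2_{n-1}$.

Chi-square tail bounds, together with $|\bar x|^2=O_P(p/n)$, now give $2Y_i=|x_i|^2+O_P(pb/\sqrt n)$ uniformly in $i$. Thus $Z_i=Z_i^0+o_P(1/b)$ uniformly, where the variables $Z_i^0=(|x_i|^2/2-m)/\sqrt m$ are independent. Since $b=o(p^{1/6})$, Cramér's theorem (Petrov, 1975, Chapter VIII) gives $n\Pr(\pm Z_1^0>b+x/b)\to e^{-x}$. This proves (iv). ∎

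By (iii), $Ee^{uZ_1}\le e^{K(u)}$ for $|u|\le5b$, so the moments of $Z_1$ are bounded. By (i) and (ii), $\sum Z_i^2=(1+o_P(1))n$, and each fixed interval of positive length typically contains at least $cn$ of the $Z_i$.

### 3.3. The score for contamination

The score for adding a small component $L_u$ to the normal fit is

$$T(u)=\sum_i\{L_u(Z_i)-1\}.$$

Put $F_u(z)=e^{u(z-b)}=L_u(z)/L_u(b)$. After division by $L_u(b)$, the downward bias and the noise of the score are measured by

$$\Delta(u)=\frac{n\{1-M(u)\}}{L_u(b)},\qquad \sigma(u)^2=n\int_{-\infty}^bF_u^2\varphi=b\int_0^\infty e^{(b-2u)x-x^2/2}dx.$$

Uniformly for $1\le\theta b\le2b$,

$$L_{\theta b}(b)=n^{2\theta-\theta^2+o(1)},\qquad\Delta(\theta b)=n^{a-2\theta+\theta^2+o(1)},\qquad \sigma(\theta b)\le n^{(1-2\theta)_+^2/2+o(1)}.\tag{3}$$

The function $\sigma$ is decreasing, $\sigma(\theta b)^2\le1/(2\theta-1)$ for $\theta>1/2$, and $\sigma(2b)^2\to1/3$. The exponent of $\Delta$ changes sign at $\theta=\theta_a$.

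**Proposition 2.** *Fix $u_0>0$. The following hold typically.*

*(i) $|T(u)-ET(u)|\le C\sqrt n\,u^2$ for $|u|\le u_0$.*

*(ii) $T(u)/L_u(b)\le C\sigma(u)\log^2\{2+\sigma(u)\}-\Delta(u)$ for $0\le u\le2b$.*

*(iii) There is a constant $\delta_0>0$ such that $T(u)<0$ for $(1-\delta_0)b\le u<\sqrt m$.*

*(iv) If $a>3/4$ and $\delta>0$ is fixed, then $T(u)\le0$ for $-u_0\le u\le(\theta_a-\delta)b$.*

*Proof.* (i) The function $\tilde T=T-ET$ and its first derivative vanish at zero. Hence

$$|\tilde T(u)|\le u^2\Big\{|\tilde T''(0)|+\int_{-u_0}^{u_0}|\tilde T'''|\Big\}.$$

By Proposition 1(ii), the expression in braces has expectation $O(\sqrt n)$.

(ii) For a suitable constant $x_0>0$, all the $Z_i$ typically lie in $I=[-b-x_0/b,\,b+x_0/b]$. Write $\mathbb Gh=\sum_i(h\mathbf 1_I)(Z_i)-nE(h\mathbf 1_I)(Z_1)$. On that event,

$$T(u)/L_u(b)=\mathbb GF_u-\Delta(u)-H(u),\qquad H(u)=nE[F_u(Z_1);Z_1\notin I]\ge0.\tag{4}$$

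Let $m_j(u)=b\int_0^\infty x^je^{(b-2u)x-x^2/2}dx$. Proposition 1 gives $E(\mathbb G\,\partial_uF_u)^2\le Cm_2(u)$. The part of $I$ above $b$ contributes only $O(b^{-2})$, and $m_2(u)\ge cb^{-2}$.

A log-concave density on $[0,\infty)$ has coefficient of variation at most one (Barlow and Proschan, 1975), so $m_0m_2\le2m_1^2$. Since $\sigma^2=m_0$ and $\sigma'=-m_1/\sigma$, it follows that

$$E|\mathbb G\,\partial_uF_u|\le C|\sigma'(u)|.$$

Put $\varrho(x)=x\log^2(2+x)$. Because $\sigma$ decreases,

$$\sup_{0\le u\le2b}\frac{|\mathbb GF_u|}{\varrho(\sigma(u))}\le\frac{|\mathbb GF_{2b}|}{\varrho(\sigma(2b))}+\int_0^{2b}\frac{|\mathbb G\,\partial_uF_u|}{\varrho(\sigma(u))}\,du.$$

The right side has expectation at most $C+C\int_c^\infty dx/\varrho(x)<\infty$. Together with (4), this proves (ii).

(iii) Let $\delta_0\le1/4$ and $(1-\delta_0)b\le u\le2b$. Then $\sigma(u)^2\le2$, so $\mathbb GF_u\le C$, with $C$ independent of $\delta_0$. By (2),

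$$H(u)\ge\tfrac12\int_{x_0}^be^{-\delta_0x}dx.$$

This exceeds $C$ when $\delta_0$ is small and $n$ is large, so $T(u)<0$ by (4). For $u\ge2b$, every $L_u(Z_i)$ decreases in $u$, because $K'(u)\ge u>Z_i$.

(iv) For $|u|\le\max(u_0,1)$, we have $ET(u)=-(1+o(1))pu^2/2$. This dominates the bound in (i), because $p/\sqrt n\to\infty$.

For larger $u=\theta b$, use (ii) and compare the exponents of $\Delta$ and $\sigma$ in (3). If $\theta\le1/2$, their difference is

$$a-2\theta+\theta^2-\tfrac12(1-2\theta)^2=a-\tfrac12-\theta^2\ge a-\tfrac34>0.$$

If $1/2\le\theta\le\theta_a-\delta$, it is $(1-\theta)^2-(1-\theta_a)^2\ge\delta^2$. ∎

## 4. Maximum likelihood estimation

### 4.1. A two-parameter submodel

For $0<\epsilon<1$ and $t>0$, put $r=\epsilon t$ and $s=(1-\epsilon)t$. Assuming $s<\sqrt m$, define

$$g=(1-\epsilon)L_{-r}+\epsilon L_s-1,\qquad Q=\sum_i\Psi(g(Z_i)),\qquad\lambda=\epsilon L_s(b).$$

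The contaminated normal distribution with mean $\bar x$ and component covariance matrices $S/(1+r/\sqrt m)$ and $S/(1-s/\sqrt m)$ has log-likelihood ratio

$$l(\epsilon,t)=\sum_i\log\{1+g(Z_i)\}=(1-\epsilon)T(-r)+\epsilon T(s)-Q\tag{5}$$

against the normal fit. Its posterior probabilities are $q_i^0=\epsilon L_s(Z_i)/\{1+g(Z_i)\}$. If $\epsilon\le1/2$ and its inflation is at most $\eta^*$, then $D_n\ge l(\epsilon,t)$.

We repeatedly use the bound $\Psi(x)\ge c\min(|x|,x^2)$ for $x>-1$.

**Proposition 3.** *There is an absolute constant $s_0\ge2$ such that the following hold typically, for all $\epsilon\le0.97$ and $t\le5b$.*

*(i) $Q\ge cn\epsilon^2\min(t,1)^4$.*

*(ii) If $s_0\le s\le b$, then $g(z)\ge\lambda F_s(z)/2$ for $z\ge3s/4$, and $Q\ge c\min(\lambda,\lambda^2)\sigma(s)^2$.*

*Proof.* (i) For $0\le z\le1/2$ and $|u|\le1/20$,

$$\partial_u^2L_u(z)=\{(z-K'(u))^2-K''(u)\}L_u(z)\le-1/2.$$

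The linear terms in the Taylor expansion of $g$ cancel. Hence $g(z)\le-\epsilon(1-\epsilon)t^2/4$ on this interval when $t\le1/20$.

When $t>1/20$, we have $s\ge s_1=0.03/20$. On $[0,s_1/4]$, $L_{-r}\le1$ and $L_s\le e^{-s^2/4}$, so $g\le-c\epsilon$. Both intervals contain at least $cn$ of the $Z_i$.

(ii) Let $z\ge3s/4$. Then $L_s(z)\ge e^{sz/3}/2$. Because $t\le34s$, we also have $L_{-r}(z)-1\ge-rz-r^2/2\ge-C\epsilon z^2$, with $C$ absolute. Thus $g(z)\ge\epsilon L_s(z)/2$ if $s_0$ is large, which is the first claim. Consequently,

$$Q\ge c\min(\lambda,\lambda^2)\sum_ih(Z_i),\qquad h(z)=\min\{F_s(z),1\}^2\,\mathbf 1\{z\ge3s/4\}.$$

Define $z_j\ge0$ by $n\Phi(-z_j)=2^j$. By Proposition 1 and Chebyshev's inequality, the count $\#\{i:Z_i>z_j\}$ falls below half its mean with probability at most $C2^{-j}$. Sum over $j\ge j_0$ and use monotonicity. This shows that, typically,

$$\#\{i:Z_i>z\}\ge n\Phi(-z)/5\quad\text{for all }0\le z\le z_{j_0}=b-O(1/b).$$

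Since $h$ is nondecreasing,

$$\sum_ih(Z_i)\ge\frac n5\int h(\min(z,z_{j_0}))\varphi(z)\,dz\ge cn\int_{3s/4}^bF_s^2\varphi.$$

Finally, $F_s^2\varphi$ is proportional to $\varphi(\cdot-2s)$. The proportion of $\sigma(s)^2$ coming from $z<3s/4$ is therefore

$$\frac{\Phi(-5s/4)}{\Phi(b-2s)}\le\frac{\Phi(-5s/4)}{\Phi(-s)},$$

which is at most $1/2$ if $s_0$ is large. ∎

### 4.2. Reduction of the full model

To a proper fit, associate

$$\epsilon=\frac1n\sum_iq_i,\qquad\beta=1-\frac1{\hat\eta},\qquad\bar w=1-\beta\epsilon,\qquad t=\frac{\sqrt m\,\beta}{\bar w}.$$

Then $1+r/\sqrt m=1/\bar w$ and $1-s/\sqrt m=(1-\beta)/\bar w$. The corresponding member of the submodel thus has inflation $\hat\eta$. Proposition 4 shows that the free mean and covariance matrix improve on this member by only a small fraction of $Q$.

**Proposition 4.** *Typically, every proper fit satisfies $t\le5b$, $\epsilon\le0.97$, $r\le18$ and*

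$$D_n+|q-q^0|^2\le l(\epsilon,t)+CQ/\log^5n.\tag{6}$$

*Proof.* Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions. As in Hathaway (1986), the maximized log-likelihood equals

$$\sum_i\big\{(1-q_i)\log\phi(x_i;\hat\mu,\hat\Sigma)+q_i\log\phi(x_i;\hat\mu,\hat\eta\hat\Sigma)-\mathrm{kl}(q_i,1-\hat\alpha)\big\}.$$

Put $w_i=1-\beta q_i$, and let $W$ be the $w$-weighted scatter matrix about the weighted mean. Maximizing the display over the mean and covariance matrix gives

$$D_n\le-\frac n2\log\frac{\det W}{\det nS}+nm\epsilon\log(1-\beta)-\sum_i\mathrm{kl}(q_i,\epsilon)-n\,\mathrm{kl}(\epsilon,1-\hat\alpha).\tag{7}$$

*The determinant.* Put $d_i=q_i-\epsilon$ and $\tau=t/\sqrt m$, so that $w_i=\bar w(1-\tau d_i)$ and $\sum d_i=0$. The vectors $v_i=n^{-1/2}\big(1,(x_i-\bar x)'S^{-1/2}\big)'$ satisfy $\sum v_iv_i'=I$. A Schur complement gives

$$\frac{\det W}{\det nS}=\bar w^p\det(I-\tau A),\qquad A=\sum_id_iv_iv_i'.$$

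Since $I-\tau A\succeq I/\eta^*$,

$$-\frac n2\log\det(I-\tau A)\le\frac{n\tau}2\operatorname{tr}A+Cn\tau^2\|A\|_F^2=t\sum_id_iZ_i+Cn\tau^2\|A\|_F^2.$$

Let $\tilde x_i=(1,x_i')'$ and $\Xi_i=\tilde x_i\tilde x_i'-I$. Because $p=o(n)$, we have $\sum\tilde x_i\tilde x_i'\succeq nI/2$ with probability tending to one (Davidson and Szarek, 2001). The $v_i$ are a linear standardization of the $\tilde x_i$, so

$$\|A\|_F^2\le\frac4{n^2}\Big\|\sum_id_i\Xi_i\Big\|_F^2\le\frac4{n^2}\Big\|\sum_i\Xi_i\otimes\Xi_i\Big\|\,|d|^2,$$

where each $\Xi_i$ is regarded as a vector. Here $E\,\Xi_i\otimes\Xi_i\preceq2I$, and $\max_i\|\Xi_i\|_F\le3p$ with probability tending to one.

We use the matrix Chernoff bound (Tropp, 2012). Consider independent positive semidefinite matrices of order $k$ and norm at most $R$, whose sum has an expectation of norm at most $\nu$. The sum has norm at least $x\ge e\nu$ with probability at most $k(e\nu/x)^{x/R}$.

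Applied after truncation, with $\nu=2n$ and $R=9p^2$, this gives $\|\sum\Xi_i\otimes\Xi_i\|\le C(n+p^2\log n)$ with probability tending to one. Hence (7) becomes

$$D_n\le t\sum_id_iZ_i-nJ-\sum_i\mathrm{kl}(q_i,\epsilon)-n\,\mathrm{kl}(\epsilon,1-\hat\alpha)+\omega t^2|d|^2,\tag{8}$$

where

$$\omega=C\Big(\frac1p+\frac{p\log n}n\Big)\le\frac C{\log^7n},\qquad J=m\{\log\bar w-\epsilon\log(1-\beta)\}=(1-\epsilon)K(-r)+\epsilon K(s).$$

*Bounds on the parameters.* On $[-r,s]$ we have $K''\ge\bar w^2$, so $J\ge\bar w^2\epsilon(1-\epsilon)t^2/2$. Also, $\sum|d_i|\le2n\epsilon(1-\epsilon)$ and $|d|^2\le n\epsilon(1-\epsilon)$. Since $D_n\ge0$, (8) yields

$$(\bar w^2/2-\omega)t\le2\max_i|Z_i|.$$

As $\bar w\ge1/\eta^*$, this gives $t\le Cb$. It follows that $\bar w\to1$, and then that $t\le5b$.

Now put $y=t\sqrt{\epsilon(1-\epsilon)}$ and apply the Cauchy–Schwarz inequality in (8):

$$\mathrm{kl}(\epsilon,1-\hat\alpha)\le(1+o(1))y-(1-o(1))y^2/2\le\tfrac12+o(1).$$

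Because $1-\hat\alpha\le1/2$ and $\mathrm{kl}(0.97,0.5)>0.55$, we obtain $\epsilon\le0.97$. We also obtain $y\le3$, so $r^2\le\epsilon t^2\le300$.

*Comparison with the submodel.* Direct substitution shows that

$$t\sum_id_iZ_i-nJ-\sum_i\mathrm{kl}(q_i,\epsilon)=l(\epsilon,t)-\sum_i\mathrm{kl}(q_i,q_i^0).$$

By Pinsker's inequality, the last sum is at least $2|q-q^0|^2$. Since $\omega t^2\to0$, (8) implies

$$D_n+|q-q^0|^2\le l(\epsilon,t)+2\omega t^2\sum_i(q_i^0-\epsilon)^2.$$

With all functions evaluated at $Z_i$,

$$q_i^0-\epsilon=(1-\epsilon)\frac{g-(L_{-r}-1)}{1+g}.$$

Treat the cases $|g|\ge1/2$ and $|g|<1/2$ separately, and use $\min(1,|e^x-1|)\le2|x|$. This gives

$$(q_i^0-\epsilon)^2\le C\Psi(g(Z_i))+Cr^2(1+Z_i^2).$$

The error term is therefore at most $C\omega(t^2Q+n\epsilon^2t^4)$. By Proposition 3(i), this is at most $C\omega b^4Q$, which proves (6). ∎

### 4.3. Location of the maximum

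**Proposition 5.** *Typically, every proper fit has the following properties.*

*(i) If $s<s_0$, then $D_n\le C$. This case does not occur when $a>3/4$.*

*(ii) If $s\ge s_0$, then $T(s)>0$, $s\le(1-\delta_0)b$ and $\lambda\le C$. Moreover,*

$$D_n=l(\epsilon,t)+o(1),\qquad\max_i\Big|q_i-\frac{\lambda F_s(Z_i)}{1+\lambda F_s(Z_i)}\Big|=o(1).$$

*(iii) If $B_n>0$, then $D_n\le C$.*

*Proof.* Apply Proposition 2 with $u_0=\max(18,s_0)$, and recall that $ET\le0$.

(i) Here $t\le34s_0$. By Propositions 2(i) and 3(i), the first two terms on the right of (5) sum to at most $C\sqrt n\,\epsilon t^2\le C\sqrt Q$. So (6) gives $D_n\le C\sqrt Q-Q/2\le C$. When $a>3/4$, those two terms are nonpositive by Proposition 2(iv). This gives the contradiction $D_n\le-Q/2<0$.

(ii) Now $Q\ge cn\epsilon^2$, while $T(-r)\le C\sqrt n\,\epsilon^2b^2\le Q/4$. Hence

$$0\le D_n\le\epsilon T(s)-Q/2.$$

Thus $T(s)>0$, and $s\le(1-\delta_0)b$ by Proposition 2(iii). Writing $\sigma=\sigma(s)$, Propositions 2(ii) and 3(ii) give

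$$c\min(\lambda,\lambda^2)\sigma^2\le Q\le2\epsilon T(s)\le C\lambda\sigma\log^2(2+\sigma).\tag{9}$$

Suppose that $\lambda\ge1$. Then (9) forces $\sigma\le C$, and so $Q/\lambda\le C_1$ for some constant $C_1$. On the other hand, for fixed $k_0$, the $k_0$ largest $Z_i$ typically exceed $3b/4$. Since $s\le b$, Proposition 3(ii) gives

$$\frac Q\lambda\ge\sum_{k\le k_0}\frac1\lambda\Psi\Big(\frac\lambda2\min\{1,1/U_{(k)}\}\Big).$$

As $\lambda\to\infty$, $\Psi(\lambda x)/\lambda$ increases to $x$. Also, $\sum_k\min(1,1/\Gamma_k)=\infty$ almost surely. By Proposition 1(iv), we can therefore choose $k_0$ and $\lambda_0$ so that the right side typically exceeds $C_1$ for all $\lambda\ge\lambda_0$. Hence $\lambda\le C$.

It now follows from (9) that $\lambda\sigma\le C\log^2(2+\sigma)$. Therefore

$$Q+D_n\le C\log^4(2+\sigma)\le C\log^4n.\tag{10}$$

Further, $\epsilon=\lambda/L_s(b)\le Ce^{-s_0b/2}$. In particular $\epsilon\le1/2$, so $l(\epsilon,t)\le D_n$. By (6) and (10), both $D_n-l(\epsilon,t)$ and $|q-q^0|$ are $o(1)$. Finally, $rb\to0$, so $q_i^0/(1-q_i^0)=(1+o(1))\lambda F_s(Z_i)$ uniformly in $i$.

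(iii) By (i), we may assume that $s\ge s_0$. Since $\max_iF_s(Z_i)\le C$, the event $B_n>0$ implies $\lambda\ge c$. Then (9) gives $\sigma\le C$, and (10) gives $D_n\le C$. ∎

## 5. Detection of bad points

### 5.1. Properties of the limit

**Proposition 6.** *Almost surely, $\Lambda$ is smooth for $\lambda>0$, continuous for $\lambda\ge0$, and unbounded above on $[0,\infty)\times(1/2,1)$. For $3/4<a<1$, the following also hold.*

*(i) Almost surely, the maximum over $\theta\ge\theta_a$ is attained, the sequence $(\lambda^*\Gamma_k^{-\theta^*})_{k\ge1}$ is the same for all maximizers, and none of its terms equals one.*

*(ii) $\Pr\{B(a)=0\}>0$, and $\Pr\{B(a)\ge k\}>0$ for every $k$.*

*Proof.* Let $\mathcal N$ be the counting function of the Poisson process. Integration by parts and the law of the iterated logarithm give

$$\zeta(\theta)=\theta\int_0^\infty\{\mathcal N(u)-u\}u^{-\theta-1}du.$$

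Thus $\zeta$ is analytic on $(1/2,1)$ and tends to $-\infty$ as $\theta\uparrow1$. The series in $\Lambda$ and its derivatives converge locally uniformly, because $\Gamma_k/k\to1$.

Since $\Psi(x)\le x^2/2$ for $x\ge0$,

$$\sup_\lambda\Lambda(\lambda,\theta)\ge\frac{\zeta(\theta)_+^2}{2\sum_k\Gamma_k^{-2\theta}}.$$

As $\theta\downarrow1/2$, $(2\theta-1)\sum\Gamma_k^{-2\theta}\to1$ almost surely. Also, $\sqrt{2\theta-1}\,\zeta(\theta)$ is asymptotically standard normal. Indeed, the contribution of $(0,1]$ vanishes, and the rest is a compensated Poisson integral of unit variance whose jumps tend to zero.

The upper limit of this variable along a sequence $\theta_j\downarrow1/2$ therefore exceeds any level with positive probability. It does not depend on the points in any bounded interval, so it is infinite by Kolmogorov's zero–one law. Hence $\Lambda$ is unbounded.

(i) The function $\zeta$ is bounded above on $[\theta_a,1)$ and is negative near one. Since $\sum\min(1,1/\Gamma_k)=\infty$, we have $\Lambda(\lambda,\theta)/\lambda\to-\infty$ as $\lambda\to\infty$, uniformly on this interval. So the maximum is attained.

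Condition on all points except $\Gamma_k$. Then $y=-\log\Gamma_k$ has a density, and it enters $\Lambda$ only through the term $\log(1+\lambda e^{\theta y})$. Thus $D(a)$ is a convex function of $y$, and it is almost surely differentiable at the realized value. Every maximizer supplies the subgradient

$$\frac{\theta\lambda\Gamma_k^{-\theta}}{1+\lambda\Gamma_k^{-\theta}}.$$

These numbers therefore agree across maximizers, for every $k$. Either they all vanish, in which case $\lambda=0$, or their decay as $k\to\infty$ determines $(\lambda,\theta)$.

To exclude ties, fix $k$ and condition on all points except $\Gamma_{k+1}$ and $\Gamma_{k+2}$. Put $z_j=\log(\Gamma_k/\Gamma_{k+j})$ for $j=1,2$, and write $\lambda=e^x\Gamma_k^\theta$. A maximizer with $x=0$ and $\theta>\theta_a$ satisfies the stationarity equations

$$\sum_{j=1}^2\frac{e^{\theta z_j}}{1+e^{\theta z_j}}\binom1{z_j}=V(\theta),$$

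where $V$ is smooth and is fixed by the conditioning. The derivative of the left side in $z_j$ is a nonzero multiple of $\big(1,\ z_j+(1+e^{\theta z_j})/\theta\big)'$. The second entry increases strictly with $z_j$, so the Jacobian in $(z_1,z_2)$ is nonsingular when $z_1\ne z_2$.

By the implicit function theorem, the solutions $(z_1,z_2)$ lie on countably many smooth curves, and these have probability zero. If $\theta=\theta_a$, the first equation alone determines $z_1$ from $z_2$, with the same conclusion.

(ii) Suppose that $(0,R]$ contains no points, where $R\ge1$. Then

$$\zeta(\theta)\le-2+\int_R^\infty u^{-\theta}d\{\mathcal N(u)-u\}.$$

The integral is independent of this event. As $R\to\infty$, it tends to zero uniformly on $[\theta_a,1]$. So, with positive probability, $\zeta<0$ throughout $[\theta_a,1)$, and then $B(a)=0$.

Next, let $\Lambda_1$ be the function obtained from $\Lambda$ by deleting the points in $(0,1]$. Choose $C$ so that $\sup\Lambda_1\le\Lambda_1(1,\theta_a)+C$ with positive probability, the supremum being over $\theta\ge\theta_a$. Independently, and with positive probability, $(0,1]$ contains exactly $k$ points, all lying in $[\delta/2,\delta]$. If $B(a)<k$ on the intersection of these events, then

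$$k\theta_a\log(1/\delta)+\Lambda_1(1,\theta_a)\le D(a)\le k\log3+\sup\Lambda_1.$$

This is impossible for small $\delta$. ∎

### 5.2. Convergence of the likelihood

Let $\Lambda_n(\lambda,\theta)=l(\epsilon,t)$, where $s=\theta b$, $\epsilon=\lambda/L_s(b)$ and $t=s/(1-\epsilon)$. Set $\Lambda_n(0,\theta)=0$. For fixed $\lambda\ge0$ and $\theta\in(1/2,1)$, both $\epsilon$ and $t/\sqrt m$ tend to zero. Hence $D_n\ge\Lambda_n(\lambda,\theta)$ for large $n$.

**Proposition 7.** *The process $\Lambda_n(\lambda,\theta)+\lambda\Delta(\theta b)$ converges in distribution to $\Lambda(\lambda,\theta)$, in the topology of locally uniform convergence on $[0,\infty)\times(1/2,1)$. The convergence holds jointly with that in Proposition 1(iv).*

*Proof.* Work on $[0,\lambda_1]\times[\theta_1,\theta_2]$, where $1/2<\theta_1<\theta_2<1$. By (3), $\epsilon b^2\le n^{-3/4}$ for large $n$. Therefore $|T(-r)|\le Cnr^2\to0$ typically. Because $F_s(Z_i)=U_i^{-\theta}$,

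$$\epsilon T(s)+\lambda\Delta(s)=\lambda\Big(\sum_iU_i^{-\theta}-nEU_1^{-\theta}\Big).$$

The region $|Z_1|>4b$ contributes $o(1)$ to the expectations used below. Below $-4b$, we have $U_1>e^{5b^2}$. Above $4b$, where only the first moment is needed, we have $U_1^{-\theta}\le e^{4bZ_1-13b^2}$ and $Ee^{4bZ_1}\le e^{8b^2+o(1)}$.

On the remaining region, (2) shows that the mean measure of the $U_i$ has density $(1+o(1))e^{-(\log u)^2/(2b^2)}$. This density is at most two and tends to one.

Split the sum at a fixed level $R$. By Proposition 1(iv), the centred sum over $U_i\le R$ converges, uniformly in $\theta$, to

$$\sum_{\Gamma_k\le R}\Gamma_k^{-\theta}-\frac{R^{1-\theta}}{1-\theta}.$$

Bound the supremum of the centred remainder by its absolute value at $\theta_2$ plus the integral of its absolute derivative. By Proposition 1(ii), this bound has expectation at most

$$C\Big\{\int_R^\infty u^{-2\theta_1}(1+\log^2u)\,du\Big\}^{1/2}+o(1).$$

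Letting $n\to\infty$ and then $R\to\infty$ identifies the limit as $\lambda\zeta(\theta)$.

It remains to treat $Q$. Uniformly in $i$, $g(Z_i)=\lambda U_i^{-\theta}+O_P(n^{-3/4})$. Also, $|\Psi'(x)|\le2|x|$ for $x\ge-1/2$, and

$$\sum_iU_i^{-\theta}\le\Big(n\sum_iU_i^{-2\theta}\Big)^{1/2}=O_P(\sqrt n).$$

Hence $Q=\sum\Psi(\lambda U_i^{-\theta})+o_P(1)$ uniformly. The terms with $U_i\le R$ converge by Proposition 1(iv). The others are bounded by $\lambda_1^2\sum_{U_i>R}U_i^{-2\theta_1}$, whose expectation is at most $CR^{1-2\theta_1}+o(1)$. The result follows from (5). ∎

### 5.3. Proof of the Theorem

Proposition 5(iii) gives $D_n\mathbf 1\{B_n>0\}=O_P(1)$.

(a) If $a\le3/4$, then (3) shows that $\Delta(\theta b)\to0$ for every $\theta\in(1/2,1)$. By Proposition 7, $D_n$ is asymptotically at least as large, in distribution, as the maximum of $\Lambda$ over any fixed finite set. Since $\Lambda$ is continuous and unbounded, $D_n\to\infty$ in probability. The preceding bound then forces $\Pr(B_n>0)\to0$.

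(b) Put $(\hat\lambda,\hat\theta)=(\lambda,s/b)$ for a proper fit, and $(\hat\lambda,\hat\theta)=(0,\theta_a)$ otherwise. By Propositions 5 and 2(iv), this pair is tight in $[0,\infty)\times(1/2,1)$, and its limit points satisfy $\theta\ge\theta_a$. Also, $D_n=\Lambda_n(\hat\lambda,\hat\theta)+o_P(1)$.

Take a subsequence along which $(\hat\lambda,\hat\theta,D_n)$ converges to some $(\lambda',\theta',D')$, jointly with the objects in Proposition 7. Because $\Delta\ge0$, we have $D'\le\Lambda(\lambda',\theta')$.

For fixed $\theta>\theta_a$, (3) gives $\Delta(\theta b)\to0$, so $D'\ge\Lambda(\lambda,\theta)$ for every $\lambda$. By continuity, $D'\ge D(a)$. Hence $D'=D(a)$, and $(\lambda',\theta')$ is a maximizer.

For a proper fit, Proposition 5(ii) shows that the $q_i$ are uniformly close to $\hat\lambda U_i^{-\hat\theta}/(1+\hat\lambda U_i^{-\hat\theta})$, which decreases with $U_i$. By Proposition 6(i), the limiting odds are uniquely determined, tend to zero and never equal one. Thus $B_n$ converges to $B(a)$, jointly with $D_n$. The remaining claims are those of Proposition 6(ii).

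(c) Here $\theta_a=1$. By Proposition 5, a proper fit must have $T(s)>0$ and $s\le(1-\delta_0)b$. Proposition 2(iv) excludes this. With probability tending to one, the fit is therefore not proper.

Finally, let $a_j\to a$. Choose increasing $n_j$ and dimensions $p_j$ in the range (1) such that $\log p_j/\log n_j$ is within $1/j$ of $a_j$, and $\Pr(B_{n_j}>0)$ is within $1/j$ of $\pi(a_j)$. These pairs can be embedded in a sequence satisfying (1) with exponent $a$. Hence $\pi(a_j)\to\pi(a)$. ∎

## 6. Further aspects

### 6.1. Model selection

The contaminated model has two more parameters than the normal model, so the BIC prefers it exactly when $D_n>\log n$. By the Theorem,

$$\Pr(B_n>0,\ D_n>\log n)\to0$$

for every $a\in[0,1]$. Reporting bad points only when the BIC prefers the contaminated model therefore removes false detections asymptotically. Any other cutoff tending to infinity has the same effect.

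### 6.2. A parsimonious variant

The threshold is caused by estimating the full covariance matrix. It is absent from the spherical model, called EII by Punzo and McNicholas (2016).

**Proposition 8.** *Suppose that the data are normal with a spherical covariance matrix, and that $\Sigma$ is constrained to be a multiple of $I$. Under (1), $\Pr(B_n=0)\to1$ for every $a\in[0,1]$.*

*Proof.* Replace $S$ by $(\operatorname{tr}S/p)I$ in the definition of $Y_i$, and measure $D_n$ against the spherical normal fit. Then $Y_i=N|X'e_i|^2/\|X\|_F^2$, now with $N=(n-1)m$ and $\gamma=1/(n-1)$. Again $Y_i/N\sim\mathrm{Beta}(m,N-m)$, and parts (i), (iii) and (iv) of Proposition 1 follow as before.

The proof of part (ii) now bounds the conditional variance given $X'X$. The conditional mean of $h(Z_1)$ is unchanged if $h(Z_1)$ is replaced by its average over an orthonormal basis of $\mathbf 1^\perp$ in place of $e_1$. The corresponding values of $Y/N$ form a symmetric Dirichlet vector.

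The conditional expectation operator between two coordinates of this vector is self-adjoint and triangular on polynomials. In rising factorial notation, its eigenvalues are $(-1)^k(m)_k/((n-2)m)_k$. All correlations are therefore at most $1/(n-2)$, and the conditional mean has variance at most $2Eh(Z_1)^2/(n-1)$. Thus part (ii) holds with 6 in place of 3.

In (7), the ratio of determinants is replaced by $(\operatorname{tr}W/\operatorname{tr}nS)^p=\bar w^p(1-\xi)^p$, where

$$\xi=\frac{t\sum d_iZ_i}{nm}+\frac{\tau^2|\sum d_ix_i|^2}{n^2\operatorname{tr}S},\qquad1-\xi\ge1/\eta^*.$$

Typically $|\sum d_ix_i|^2\le2n|d|^2$, $\sum Z_i^2\le2n$ and $\operatorname{tr}S\ge p/2$. The inequality $-\log(1-\xi)\le\xi+C\xi^2$ then gives (8), with $\omega=C/p$.

Finally, $\Delta(\theta b)=n^{-2\theta+\theta^2+o(1)}\to0$ for $\theta\in(1/2,1)$. The proof of part (a) of the Theorem therefore applies, and it uses none of the statements made for $a>3/4$. ∎

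### 6.3. Several clusters

Suppose that there is a fixed number $G$ of normal clusters, that their memberships are known, and that the unconstrained model is fitted. The likelihood then factorizes over the clusters. If each cluster size satisfies (1) with the same $a$, the probability of at least one false detection tends to $1-\{1-\pi(a)\}^G$.

## 7. Discussion

The null behaviour of the automatic detection rule has been determined for one unconstrained cluster and $\log^8n\le p\le n/\log^8n$. Its error probability is not monotone in the dimension. It vanishes up to the exponent $3/4$, is positive between $3/4$ and one, and vanishes again at one.

Even in the middle range, the number of mislabelled points is bounded in probability, so the *proportion* of good points declared bad tends to zero. A small false positive rate therefore does not show that a sample without bad points will be reported as such.

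The results are asymptotic, and no rate of convergence is claimed. They concern the global maximum of the likelihood, which an ECM algorithm need not reach. Fixed $p$, dimensions proportional to $n$, the diagonal models and unknown cluster memberships are not covered, and remain open points for further research.
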